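# Momentum Needs a Memory of √T Steps: Sharp Lower Bounds for Primal Averaging Schedules in Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth non-convex problems, $T$ steps of tuned stochastic gradient descent (SGD) bring the mean squared gradient norm down to $\sqrt2\,\sigma\sqrt{L\Delta/T}$. We determine how long a momentum method must remember its gradients in order to improve the constant $\sqrt2$. With a memory of $o(\sqrt T)$ steps, no schedule of learning rates and momentum parameters improves it. With a memory of order $\sqrt T$, a variant of stochastic primal averaging (SPA) does. For the criterion in Defazio's analysis of SPA, which charges both iterate sequences, the optimal constant is exactly $\sqrt2$ regardless of memory.

## 1 Introduction

Defazio (2020) analyzes SGD with momentum (SGD+M) through two sequences: a gradient sequence $z_k$ and its moving average $x_k$. Write

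$$X_T=\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla f(x_k)\|^2,\qquad Z_T=\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla f(z_k)\|^2 .$$

For an $L$-smooth objective with initial gap $\Delta$, and momentum $1-c$, his bound is

$$\frac{X_T+Z_T}{2}\le 2G\sqrt{\frac{L\Delta}{T}}+\Big(\frac1c-1\Big)\frac{L\Delta}{T}. \tag{1}$$

Here $G^2$ bounds the second moment of the stochastic gradients, and can be replaced to leading order by their variance $\sigma^2$. The last term is negligible when $1/c\ll\sqrt T$. Defazio argues that momentum can cancel noise, and proposes schedules for the two hyper-parameters.

We ask how small the leading constant can be made by any schedule and any proof. Our answers, in units of $\sigma\sqrt{L\Delta/T}$, are:

| Criterion | Methods | Best possible constant |
|---|---|---|
| $X_T$ | any schedule, memory $o(\sqrt T)$ | exactly $\sqrt2$ |
| $X_T$ | any schedule, any memory | between $1.088$ and $1.408<\sqrt2$ |
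| $(X_T+Z_T)/2$ | any schedule, any averaging rule | exactly $\sqrt2$ |

The value $1.408$ is reached with a memory of order $\sqrt T$. Thus the scale at which the last term of (1) starts to matter is also the first scale at which momentum can help.

The constant $\sqrt2$ for SGD is due to Ghadimi and Lan (2013). Arjevani et al. (2023) show that its rate is optimal among all algorithms, up to a numerical factor. The lower bound closest to ours is that of Drori and Shamir (2020), who prove

$$\min_k\|\nabla f(x_k)\|^2\ge\big(\tfrac12-o(1)\big)\,\sigma\sqrt{L\Delta/T}$$

for SGD without momentum, leaving a factor $2\sqrt2$. Their bound holds at every iterate and allows some adaptive step sizes, whereas ours concern averages and predetermined schedules. We borrow from them the idea of placing a slope and the noise in separate coordinates.

For momentum, Liu et al. (2020) match the non-convex rate of SGD up to constants. Yuan et al. (2016) and Wang et al. (2023) show that SGD+M behaves like SGD at small learning rates. Our short-memory theorem is a worst-case counterpart of these results that assumes nothing about the size or regularity of the learning rates. Ma and Zhang (2026) also treat arbitrary heavy-ball schedules, but for noiseless convex problems.

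Our long-memory method is a form of quasi-hyperbolic momentum (Ma and Yarats, 2019) and uses the interpolation of Schedule-Free SGD (Defazio et al., 2024). Gitman et al. (2019) compute the stationary variance of quasi-hyperbolic momentum on quadratics. Chae and Kim (2026) prove non-convex rates for Schedule-Free SGD that are optimal up to constants. Our contribution here is the tuning and a guarantee strictly below that of SGD.

## 2 The matrix form of momentum

An *instance* consists of a function $f$ with $L$-Lipschitz gradient, a point $x_0$ with $f(x_0)-\inf f\le\Delta$, and stochastic gradients $\hat g_k=\nabla f(x_k)+\xi_k$. Conditionally on the past, $\mathbb E\xi_k=0$ and $\mathbb E\|\xi_k\|^2\le\sigma^2$. Asymptotic statements keep $L,\Delta,\sigma>0$ fixed as $T\to\infty$.

A *momentum method* is an iteration

$$x_{k+1}=x_k-\sum_{j=0}^kV_{kj}\,\hat g_j,\qquad V_{kj}\ge0,\quad 0\le k<T. \tag{2}$$

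The matrix $V$ is deterministic and may depend on $L,\Delta,\sigma$ and $T$. The two main examples are

$$
\begin{aligned}
\text{SGD+M:}\quad &p_{k+1}=\beta_kp_k+\hat g_k, & x_{k+1}&=x_k-\alpha_kp_{k+1}, & p_0&=0,\\
\text{SPA:}\quad &z_{k+1}=z_k-\eta_k\hat g_k, & x_{k+1}&=(1-c_{k+1})x_k+c_{k+1}z_{k+1}, & z_0&=x_0.
\end{aligned}
$$

Given an integer $m\ge1$, call the entry $V_{kj}$ *recent* if $k-j<m$, and *old* otherwise. The method has **memory $(m,\delta)$** if one of the following holds:

- in every row, the old entries sum to at most $\delta$ times the sum of the recent entries; or
- the same is true in every column.

**Theorem 1.** *Let $c\in(0,1]$, $m\ge1$ and $\pi=(1-c)^m$. SGD+M with all $\beta_k\in[0,1-c]$, and SPA with all $c_k\in[c,1]$, have memory $(m,\pi/(1-\pi))$ for arbitrary non-negative learning rates.*

Adding a non-negative diagonal to $V$ preserves the memory condition, so Nesterov and quasi-hyperbolic momentum are covered too.

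A family of methods indexed by $T$ has *short memory* if it has memory $(m,\delta)$ with $m=o(\sqrt T)$ and $\delta\to0$. The methods of Theorem 1 have short memory whenever $c\sqrt T\to\infty$: take $m=\lceil(\sqrt T/c)^{1/2}\rceil$.

## 3 Worst-case analysis

Two examples explain the constant of SGD with a fixed small step $\eta$. A noiseless slope that lasts for the whole run costs about $\Delta/(\eta T)$. A noisy quadratic costs about $\eta L\sigma^2/2$. The smallest possible sum is $\mathcal E$, attained at $\eta L=1/n_*$, where

$$\mathcal E=\sigma\sqrt{\frac{2L\Delta}{T}},\qquad n_*=\sigma\sqrt{\frac{T}{2L\Delta}} .$$

All lemmas and proofs take $L=\sigma=1$, so that $\mathcal E=1/n_*$. The general case follows by replacing $f$ with $L\sigma^{-2}f(\sigma x/L)$, $\Delta$ with $L\Delta/\sigma^2$, and $V$ with $LV$.

### 3.1 Momentum case

Under a general schedule the quadratic has no stationary variance to compute. We use a comparison instead. Run (2) on $x^2/2$ from $x_0=0$ with independent $\pm1$ noise, and let $q_t=\mathbb E x_t^2$. For a starting time $s$ and $\mu\in(0,1]$, define the *escape sequence*

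$$u_s=1,\qquad u_{k+1}=u_k+\mu\sum_{j=s}^kV_{kj}u_j,\qquad S_t=\sum_{j=s}^{t-1}u_j^2 .$$

This non-decreasing sequence is the noiseless run on the concave function $-\mu x^2/2$, switched on at time $s$.

**Lemma 1.** *For $s<t\le T$,*

$$q_t\ge\frac{(u_t-1)^2}{(1+\mu)^2S_t}. \tag{3}$$

*In particular, for $\mu=1$ and $s<t_0\le t_1\le T$,*

$$\sum_{t=t_0}^{t_1-1}q_t\ge\frac14\Big(1-\frac1{u_{t_0}}\Big)^2\log\frac{S_{t_1}}{S_{t_0}}. \tag{4}$$

So a method that leaves a maximum quickly must be noisy at a minimum. This is a time-varying relative of the bounds in control theory that tie noise amplification to unstable poles (Braslavsky et al., 2007). It already limits every momentum method.

**Theorem 2.** *For every momentum method there is an instance in $\mathbb R^2$ with*

$$X_T\ge\Big(\sqrt{32/27}-O(T^{-1/4})\Big)\,\sigma\sqrt{L\Delta/T}.$$

*The error term does not depend on the method.*

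## 4 Insight #1: Short memory cannot beat SGD under any schedule

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is $\rho>0$, depending only on $\epsilon$, with the following property. If a momentum method has memory $(m,\delta)$ with $m\le\rho n_*$ and $\delta\le\rho$, then there is an instance on which*

$$\frac1{|I|}\sum_{k\in I}\mathbb E\|\nabla f(x_k)\|^2\ge(1-\epsilon)\,\sigma\sqrt{\frac{2L\Delta}{T}}$$

*simultaneously for all intervals $I\subseteq\{0,\dots,T-1\}$ with $|I|\ge n_*/\rho$.*

Three features of this statement matter for schedules.

1. The learning rates are unrestricted. They may be large, cyclic, or changed abruptly.
2. One instance serves all windows that are long compared with $\sqrt T$. Discarding a warm-up phase, or reporting only the last stage of a step decay, does not help.
3. The noise is additive, independent and one-dimensional. The objective is a sum of functions of one variable.

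The proof cuts the run into cells. In a cell where the method travels far, Lemma 1 forces a large variance. In a cell where it travels little, a slope can be kept under the iterates at a small cost in function value. To make the slope arrive on time, we start its coordinate very close to a local maximum.

## 5 Insight #2: A memory of order √T is enough

Consider evaluating gradients between the gradient sequence and its average:

$$x_k=\tfrac56z_k+\tfrac16y_k,\qquad z_{k+1}=z_k-\eta_k\hat g_k,\qquad y_{k+1}=(1-c_k)y_k+c_kz_k, \tag{5}$$

with $y_0=z_0=x_0$. We use the two-stage schedule

$$c=\frac1{4\sigma}\sqrt{\frac{L\Delta}{T}},\qquad c_k=\begin{cases}c\log T,&k<\sqrt T,\\ c,&k\ge\sqrt T,\end{cases}\qquad \eta_k=\frac{33\,c_k}{5L}. \tag{6}$$

**Theorem 4.** *For all sufficiently large $T$, the method (5)–(6) satisfies, on every instance,*

$$X_T\le1.408\,\sigma\sqrt{L\Delta/T}.$$

This is a momentum method, with $V_{jj}=\frac56\eta_j$ and $V_{kj}=\frac16\eta_jc_k\prod_{j<i<k}(1-c_i)$ for $k>j$. Its columns show that it has memory $(m,(1-c)^{m-1})$ for every $m$. Hence $m=O(n_*)$ suffices for any fixed $\delta$, and the memory threshold in Theorem 3 has the right order.

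The gain is less than one percent, so its interest is as a separation. By Theorem 3, no predetermined schedule for SGD, or for SGD+M with fixed momentum, attains it.

The proof compares each iterate with its whole exponentially weighted past, in the manner of Zames–Falb multipliers (see Lessard et al., 2016). It uses the lower bound $-L$ on the curvature as well as the upper bound $L$.

## 6 Insight #3: The two-sequence criterion cannot show a gain

An *averaging method* sets $z_{k+1}=z_k-\eta_k\hat g_k$ with predetermined $\eta_k\ge0$, and takes $x_k$ to be any predetermined convex combination of $z_0,\dots,z_k$. This includes every SPA schedule with $c_k\in[0,1]$, and also (5).

**Theorem 5.** *For every $T\ge2$ and every averaging method, there is a convex instance in $\mathbb R^2$ with*

$$\frac{X_T+Z_T}2\ge\frac{\sigma\sqrt{2L\Delta(T-1)}}{T}-\frac{\sigma^2}{8T}\Big(2+\log_+\frac{2\sigma^2T^3}{L\Delta}\Big).$$

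On this instance, whatever a method gains over SGD at $x_k$ it loses at $z_k$, to leading order. The matching upper bound is a short consequence of Defazio's Lemma 3, and we include it for completeness.

**Theorem 6.** *Run SPA with constant parameters $\eta=1/(Ln_*)$ and $c\in(0,1]$, where $c\sqrt T\to\infty$. Then both $X_T$ and $(X_T+Z_T)/2$ are at most $(1+o(1))\mathcal E$, uniformly over instances.*

Thus the constant $2$ in the variance form of (1) can be lowered to $\sqrt2$, and no schedule lowers it further. Theorem 6 also shows that Theorem 3 is attained at every fixed momentum.

## Conclusion

Momentum can improve the worst-case constant of SGD, but only with a memory of order $\sqrt T$ or more, and never for the criterion in (1). We have not found the optimal long-memory constant for $X_T$, which lies between $\sqrt{32/27}$ and $1.408$. We also leave open whether unmodified SPA can go below $\sqrt2$ for $X_T$ when some $c_k$ are of order $T^{-1/2}$ or smaller. Our lower bounds do not address random or data-dependent coefficients, or the best single iterate.

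## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- J. Braslavsky, R. Middleton and J. Freudenberg. Feedback stabilization over signal-to-noise ratio constrained channels. *IEEE Trans. Autom. Control*, 2007.
- J. Chae and D. Kim. Understanding Schedule-Free methods in nonconvex optimization: rate guarantees and escaping saddles. arXiv:2607.09167, 2026.
- A. Defazio. Momentum via primal averaging: theoretical insights and learning rate schedules for non-convex optimization. arXiv:2010.00406, 2020.
- A. Defazio, X. Yang, H. Mehta, K. Mishchenko, A. Khaled and A. Cutkosky. The road less scheduled. *NeurIPS*, 2024.
- Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
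- I. Gitman, H. Lang, P. Zhang and L. Xiao. Understanding the role of momentum in stochastic gradient methods. *NeurIPS*, 2019.
- L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- Y. Liu, Y. Gao and W. Yin. An improved analysis of stochastic gradient descent with momentum. arXiv:2007.07989, 2020.
- Jerry Ma and D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. *ICLR*, 2019.
- Jianhao Ma and J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.
- A. Taylor, J. Hendrickx and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.*, 2017.
- R. Wang, S. Malladi, T. Wang, K. Lyu and Z. Li. The marginal value of momentum for small learning rate SGD. arXiv:2307.15196, 2023.
- K. Yuan, B. Ying and A. Sayed. On the influence of momentum acceleration on online learning. *JMLR*, 2016.

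## A The memory of SGD+M and SPA

**Proof of Theorem 1.** For SGD+M, $V_{kj}=\alpha_k\prod_{i=j+1}^k\beta_i$. Row $k$ sums to $\alpha_kW_k$, where $W_0=1$ and $W_k=1+\beta_kW_{k-1}\le1/c$. Rows with $k<m$ have no old entries. In any other non-zero row, the fraction of the sum that is old equals

$$\prod_{i=k-m+1}^k\frac{\beta_iW_{i-1}}{W_i}=\prod_{i=k-m+1}^k\Big(1-\frac1{W_i}\Big)\le\pi .$$

For SPA, $V_{kj}=\eta_jc_{k+1}\prod_{i=j+1}^k(1-c_i)$. Suppose column $j$ has an old entry, and let $\pi_j=\prod_{i=j+1}^{j+m}(1-c_i)\le\pi$. By telescoping, its recent entries sum to $\eta_j(1-\pi_j)$ and its old entries sum to at most $\eta_j\pi_j$. ∎

## B Lemmas

**Proof of Lemma 1.** Let $K$ be the strictly lower triangular matrix with $K_{tj}=\sum_{k=j}^{t-1}V_{kj}$. On the quadratic, the vector of iterates satisfies $x=-K(x+\xi)$. Thus $x=-P\xi$, where $P=K(I+K)^{-1}$ is strictly lower triangular, and $q_t=\sum_{j<t}P_{tj}^2$.

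Set $u_j=0$ for $j<s$. Then $(Ku)_j$ is zero for $j<s$ and equals $(u_j-1)/\mu$ for $j\ge s$. The vector $\varphi=(I+K)u$ therefore satisfies

$$0\le\varphi_j\le\frac{1+\mu}{\mu}u_j,\qquad (P\varphi)_t=\frac{u_t-1}{\mu}.$$

Cauchy–Schwarz gives (3). For (4), use $u_t\ge u_{t_0}$ and $u_t^2/S_t\ge\log(S_{t+1}/S_t)$, and sum over $t$. ∎

Let $r_k$ be the sum of the recent entries in row $k$ of $V$.

**Lemma 2.** *Suppose the method has memory $(m,\delta)$ with $\delta<1$. Let $0\le a\le b\le T$, $\gamma>0$ and $H=\sum_{k=a}^{b-1}r_k$. There are a $1$-smooth function on $\mathbb R$ and a starting point such that the noiseless run has $|f'(x_k)|=\gamma$ for $a\le k\le b$, and*

$$f(x_0)-\inf f\le\gamma^2\,\frac{1+H}{1-\delta}.$$

*Proof.* Take the escape sequence with $s=0$ and $\mu=1$. Run the method with $-f'(x)=\min(x,\gamma)$ from $x_0=\gamma/u_a$. The iterates are non-decreasing, and $x_k=\gamma u_k/u_a$ for $k\le a$. Hence $x_a=\gamma$, and $f'(x_k)=-\gamma$ from then on. Now redefine

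$$-f'(x)=\max\{0,\min(x,\ \gamma,\ x_b+\gamma-x)\}.$$

This leaves the iterates and their gradients unchanged through time $b$. The new $-f'$ is $1$-Lipschitz with integral $\gamma x_b$, so it remains to bound $x_b$.

Put $\gamma_j=-f'(x_j)\in[0,\gamma]$. Then

$$x_b-\gamma=\sum_{k=a}^{b-1}\sum_{j\le k}V_{kj}\gamma_j\le\gamma H+\Omega,$$

where $\Omega$ is the contribution of the old entries. Under the row condition, $\Omega\le\delta\gamma H$. Under the column condition, any column that contributes to $\Omega$ has all its recent entries in rows $k<b$, so

$$\Omega\le\delta\sum_{k<b}\sum_{j\le k}V_{kj}\gamma_j\le\delta x_b .$$

In both cases $x_b\le\gamma(1+H)/(1-\delta)$. ∎

**Lemma 3.** *Run an averaging method on $x^2/2$ with independent $\pm1$ noise, from $z_0\ne0$. Let $q_k=\mathbb Ex_k^2$ and $Q_k=\mathbb Ez_k^2$. Then every $Q_k$ is positive, and*

$$\eta_k\le q_k+\frac{Q_k+Q_{k+1}}2+\frac12\log\frac{Q_{k+1}}{Q_k}.$$

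*Proof.* Drop the index $k$ and write $Q'=Q_{k+1}$. By Cauchy–Schwarz, followed by minimization over $\eta$,

$$Q'=\mathbb E(z-\eta x)^2+\eta^2\ge Q-2\eta\sqrt{qQ}+\eta^2(1+q)\ge\frac Q{1+q}.$$

Positivity follows by induction. Let $M$ be the logarithmic mean of $Q$ and $Q'$, so that $Q'-Q=M\log(Q'/Q)$ and $\min(Q,Q')\le M\le(Q+Q')/2$. In particular, $Q\le(1+q)M$. Therefore

$$
\begin{aligned}
\eta-\frac12\log\frac{Q'}Q&\le\eta\Big(1+\frac{\sqrt{qQ}}M\Big)-\frac{\eta^2(1+q)}{2M}\\
&\le\frac{(M+\sqrt{qQ})^2}{2M(1+q)}\le\frac{M+qQ/M}{1+q}\le M+q .\qquad∎
\end{aligned}
$$

## C Building the hard instances

The methods act separately on each coordinate of a separable function. Gaps and squared gradients add across coordinates, and a separable sum of $1$-smooth functions is $1$-smooth. In every construction below, the first coordinate is the noisy quadratic $x^2/2$ and the others are noiseless.

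### C.1 Proof of Theorem 2

Start the quadratic at $0$. Take the escape sequence with $s=0$ and $\mu=1/2$, and let $M=\max_{1\le t<T}S_t/u_t^2$ be attained at $t_*$.

In the second coordinate use

$$-f'(x)=\max\{0,\min(x/2,\ 3\gamma-x)\},\qquad\gamma^2=2\Delta/3 .$$

Its integral is $\Delta$. Starting from $2\gamma/u_{t_*}$, the gradient at time $k\le t_*$ has magnitude $\gamma u_k/u_{t_*}$. This coordinate therefore contributes at least $2\Delta M/3$ to $TX_T$, which proves the theorem if $M\ge2\sqrt{T/\Delta}$.

Otherwise, $S_t\ge t$ gives $1/u_t\le\sqrt{M/t}$. By (3),

$$\sum_{t=1}^{T-1}q_t\ge\frac4{9M}\sum_{t=1}^{T-1}\Big(1-\frac2{u_t}\Big)\ge\frac{4\,(T-1-4\sqrt{MT})}{9M}=\frac{4\,(T-O(T^{3/4}))}{9M}.$$

Add the two contributions and apply the arithmetic–geometric mean inequality. ∎

### C.2 Proof of Theorem 3

It suffices to prove the bound with factor $1-5\epsilon$, for $\epsilon\le1/5$. Put $A=\lceil\epsilon^{-2}\rceil$ and choose $\rho$ so small that

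$$\rho\le\frac{\epsilon}{4A},\qquad\frac{\epsilon^2}{16}\log\frac1{2\rho}\ge2A .$$

Let $n_1=\lceil n_*\rceil$ and $n=An_1$. Since $n_*\ge m/\rho\ge1$, we have $m\le n_1\le2n_*$ and $A\le n\mathcal E\le2A$.

Start the quadratic at $0$. Divide the run into consecutive cells of length $n$, leaving fewer than $n$ steps at the end. For a cell $[s,s+n)$, put

$$a=s+m,\qquad b=s+n-n_1,\qquad H=\sum_{k=a}^{b-1}r_k .$$

Then $b-a\ge(1-2/A)n\ge(1-\epsilon)n$. Call the cell *fast* if some interval $[a',b')\subseteq[a,b)$ of length at most $m$ has $\sum_{k=a'}^{b'-1}r_k\ge\epsilon$. Otherwise call it *slow*.

**Fast cells.** Start an escape sequence with $\mu=1$ at time $a'-m$. Then

$$u_{b'}\ge1+\epsilon,\qquad S_{b'}\le2m\,u_{b'}^2,\qquad S_{b'+n_1}\ge n_1u_{b'}^2 .$$

The interval $[b',b'+n_1)$ lies in the cell, so (4) gives

$$\sum_{t=s}^{s+n-1}q_t\ge\frac{\epsilon^2}{16}\log\frac{n_1}{2m}\ge2A\ge n\mathcal E .$$

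The noise alone is enough in such a cell.

**Noise in slow cells.** Start an escape sequence with $\mu=1$ at time $s$. Let $\lambda=e^{-\epsilon}$ and $H_k=\sum_{a\le i<k}r_i$, so that $H_k=0$ for $k\le a$.

We claim that $u_k\ge e^{\lambda H_k}$ for $s\le k\le b$. This is clear for $k\le a$. For $a\le k<b$, slowness gives $H_{k+1}-H_{k-m+1}<\epsilon$. By induction and convexity of the exponential,

$$u_{k+1}\ge u_k+r_ku_{k-m+1}\ge e^{\lambda H_k}+\lambda r_ke^{\lambda H_{k+1}}\ge e^{\lambda H_{k+1}} .$$

Next we show that

$$\sum_{t=s}^{s+n-1}q_t\ge(1-\epsilon)^3\frac H2-\frac12\log A. \tag{7}$$

If $u_b<1/\epsilon$, then $\lambda H<\log A$ and the right side is negative. Otherwise let $t_0\in(s,b]$ be the first time at which $u_{t_0}\ge1/\epsilon$. Then $S_{t_0}\le n/\epsilon^2\le A^2n_1$ and $S_{s+n}\ge n_1e^{2\lambda H}$. Since $\lambda\ge1-\epsilon$, (4) gives (7).

**Slopes in slow cells.** For each slow cell with $H<2n\mathcal E$, add one coordinate from Lemma 2, with

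$$\gamma^2=(1-\epsilon)\Big(\mathcal E-\frac H{2n}\Big).$$

We have $H(\mathcal E-H/(2n))\le n\mathcal E^2/2$. Also $2/(n\mathcal E)\le\epsilon/2$ and $\delta\le\epsilon/2$. The gap of this coordinate is therefore at most

$$\frac{1-\epsilon}{1-\delta}\Big(\mathcal E+\frac{n\mathcal E^2}2\Big)\le\frac{n\mathcal E^2}2=\frac{n\Delta}T .$$

There are at most $T/n$ cells, so the total gap is at most $\Delta$.

By (7), the expected squared gradients in any slow cell sum to at least

$$(1-\epsilon)^2\Big(n\mathcal E-\frac H2\Big)_++(1-\epsilon)^3\frac H2-\frac12\log A\ \ge\ (1-4\epsilon)\,n\mathcal E .$$

Here we used $\frac12\log A\le\sqrt A\le\epsilon A\le\epsilon n\mathcal E$.

**Windows.** Every cell now has average at least $(1-4\epsilon)\mathcal E$. An interval of length at least $n_*/\rho\ge2n/\epsilon$ consists of whole cells and at most $2n$ other steps. Its average is therefore at least $(1-5\epsilon)\mathcal E$. ∎

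### C.3 Proof of Theorem 5

Let $H=\sum_{k=0}^{T-2}\eta_k$. Start the quadratic at $\sqrt{2\Delta/T}$, which uses a gap of $\Delta/T$. Start the second coordinate at $0$, with the convex function given by

$$f'(x)=\max\{-\gamma,\ x-\gamma(H+1)\},\qquad\gamma^2=\frac{(1-1/T)\Delta}{H+1/2}.$$

Its gap is $\gamma^2(H+1/2)=(1-1/T)\Delta$. By induction, $x_k$ and $z_k$ stay in $[0,\gamma H]$ in this coordinate for all $k<T$, and the gradient there is $-\gamma$.

With the notation of Lemma 3, let $R=\frac12\sum_{k<T}(q_k+Q_k)$. Then

$$T\,\frac{X_T+Z_T}2=R+\frac{(T-1)\Delta}{H+1/2}. \tag{8}$$

We may assume that $R\le\sqrt{2\Delta T}$, since otherwise there is nothing to prove. Then $Q_{T-1}/Q_0\le RT/\Delta\le\sqrt{2T^3/\Delta}$. Summing Lemma 3 over $0\le k\le T-2$ gives

$$H\le2R+\frac14\log\frac{2T^3}{\Delta}.$$

Hence (8) is at least

$$\frac{H+1/2}2+\frac{(T-1)\Delta}{H+1/2}-\frac14-\frac18\log\frac{2T^3}\Delta .$$

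The first two terms sum to at least $\sqrt{2\Delta(T-1)}$. ∎

## D Telescoping with long memory

This section proves Theorem 4. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over instances with the given $\Delta$. For the analysis only, we continue the run to time $2T$, with $\xi_k=0$ for $k\ge T$.

Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $v_k=x_k-y_k$, $h_k=\eta_k/33$ and $a=55/2$. The method (5) becomes

$$
\begin{aligned}
x_{k+1}&=x_k+h_k(v_k-a\hat g_k),\\
v_{k+1}&=v_k-h_k(5v_k+a\hat g_k),\\
y_{k+1}&=y_k+6h_kv_k .
\end{aligned}
$$

The schedule satisfies

$$\max_kh_k=o(1),\qquad\sum_{k<2T}h_k^2=O(1),\qquad\sum_{k<\sqrt T}h_k^2=o(1),$$

and both $\sum_{k<\sqrt T}h_k$ and $\sum_{T\le k<2T}h_k$ tend to infinity.

For any sequence $w$, define $\bar w_0=w_0$ and $\bar w_{k+1}=\bar w_k+6h_k(w_k-\bar w_k)$. For large $T$, $\bar w_k=\sum_{j\le k}\pi_{kj}w_j$ with probability weights $\pi_{kj}$. In particular, $\bar x_k=y_k$.

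Let $C_k(w,w')=\overline{\langle w,w'\rangle}_k-\langle\bar w_k,\bar w'_k\rangle$. Expanding the definitions gives

$$C_{k+1}=(1-6h_k)\big(C_k+6h_k\langle w_k-\bar w_k,\ w'_k-\bar w'_k\rangle\big), \tag{9}$$

$$\sum_j\pi_{kj}\langle w_j-w_k,\ w'_j-w'_k\rangle=C_k+\langle w_k-\bar w_k,\ w'_k-\bar w'_k\rangle . \tag{10}$$

### D.1 Removing the boundary terms

Let

$$\mathcal R_k=\|g_k\|^2+\|v_k\|^2+\overline{\|g\|^2}_k+C_k(x,x).$$

With expectations conditional on the past, smoothness and the update for $v$ give

$$\mathbb Ef_{k+1}\le f_k-ah_k\|g_k\|^2+h_k\langle g_k,v_k\rangle+\tfrac12a^2h_k^2\,\mathbb E\|\xi_k\|^2+O\big(h_k^2(\|g_k\|^2+\|v_k\|^2)\big), \tag{11}$$

$$\mathbb E\|v_{k+1}\|^2=(1-10h_k)\|v_k\|^2-2ah_k\langle g_k,v_k\rangle+a^2h_k^2\,\mathbb E\|\xi_k\|^2+O\big(h_k^2(\|g_k\|^2+\|v_k\|^2)\big). \tag{12}$$

Adding (12), divided by $2a$, to (11) cancels the inner products. For large $T$ the remainders are absorbed by the negative terms. Telescoping yields

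$$\sum_{k<2T}h_k\,\mathbb E\big(\|g_k\|^2+\|v_k\|^2\big)=O(1),\qquad\max_{k<\sqrt T}\mathbb Ef_k\le f_0+o(1). \tag{13}$$

The averaging recursion gives $\sum h_k\overline{\|g\|^2}_k\le\sum h_k\|g_k\|^2+\|g_0\|^2/6$, and smoothness gives $\|g_0\|^2\le2\Delta$. Likewise, (9) gives $\sum h_kC_k(x,x)\le\sum h_k\|v_k\|^2$. Thus

$$\sum_{k<2T}h_k\,\mathbb E\mathcal R_k=O(1).$$

It follows that $\sum h_k^2\,\mathbb E\mathcal R_k=o(1)$. It also follows that there are deterministic times $k_1<\sqrt T$ and $k_2\in[T,2T)$ with

$$\mathbb E\mathcal R_{k_1}+\mathbb E\mathcal R_{k_2}=o(1).$$

Between these times we may discard every remainder of size $O(h_k^2\mathcal R_k)$ and every boundary term of size $O(\mathcal R_k)$.

### D.2 The refined bound

Write $[\phi]=\sum_{k=k_1}^{k_2-1}h_k\,\mathbb E\phi_k$. Let $\approx$ and $\lesssim$ denote equality and inequality up to an additive $o(1)$. Put $e_k=g_k-\bar g_k$, and define

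$$U=[\|g\|^2],\quad N=[\|\bar g\|^2],\quad W=[\|v\|^2],\quad A=-[\langle g,v\rangle],\quad B=-[\langle\bar g,v\rangle],$$

$$D=\mathbb E(f_{k_1}-f_{k_2}),\qquad\nu=\frac{a^2}2\sum_{k=k_1}^{k_2-1}h_k^2\,\mathbb E\|\xi_k\|^2 .$$

Note that $[\langle e,v\rangle]=B-A$. Telescoping (11) and (12) gives

$$aU+A-\nu\lesssim D,\qquad5W\approx aA+\nu. \tag{14}$$

Telescoping $\|\bar g_k\|^2$ gives $[\langle\bar g,e\rangle]\approx0$. Hence $[\langle\bar g,g\rangle]\approx N$ and $[\|e\|^2]\approx U-N$.

Since $\bar g_{k+1}$ is determined before $\xi_k$ is drawn, telescoping $\langle\bar g_k,v_k\rangle$ gives $6(B-A)+5B-aN\approx0$. Equivalently,

$$2B\approx\tfrac{12}{11}A+5N. \tag{15}$$

Every $1$-smooth function satisfies

$$f_j-f_k\le\langle g_k,x_j-x_k\rangle+\tfrac12\langle g_j-g_k,x_j-x_k\rangle+\tfrac14\|x_j-x_k\|^2-\tfrac14\|g_j-g_k\|^2 \tag{16}$$

(Taylor et al., 2017). This is the standard inequality for smooth convex functions, applied to the convex, $2$-smooth function $f+\|\cdot\|^2/2$.

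Average (16) over $j$ with the weights $\pi_{kj}$, and apply $[\,\cdot\,]$. By smoothness and (10), $|\bar f_k-f_k|=O(\mathcal R_k)$. The left side therefore becomes

$$[\bar f-f]=\tfrac16\,\mathbb E(\bar f_{k_1}-\bar f_{k_2})\approx D/6 .$$

For $w,w'\in\{x,g\}$, telescoping (9) gives $[C(w,w')]\approx[\langle w-\bar w,w'-\bar w'\rangle]$. Using (10) on the right side, we obtain

$$D/6\ \lesssim\ A+(B-A)+\tfrac12W-\tfrac12(U-N). \tag{17}$$

We also have

$$0\le[\|v+2\bar g-e\|^2]\approx W+U+3N-6B+2A. \tag{18}$$

Add four times (17) to (18). Then use (15) and the second relation in (14):

$$\tfrac23D\ \lesssim\ 3W-U+5N-2B+2A\ \approx\ \kappa A+\tfrac35\nu-U,\qquad\kappa=\tfrac{33}2+\tfrac{10}{11}=\tfrac{383}{22}.$$

The first relation in (14) eliminates $A$, leaving

$$(\kappa a+1)\,U\ \lesssim\ (\kappa-\tfrac23)D+(\kappa+\tfrac35)\nu .$$

Let $\eta=1.65\sqrt{\Delta/T}$ be the second-stage learning rate. By (13), $D\lesssim\Delta$. Also $\nu\lesssim\frac{25}{72}\eta^2T$. Since $\eta_k\ge\eta$ and $k_2\ge T$,

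$$\eta\sum_{k=k_1}^{T-1}\mathbb E\|g_k\|^2\le33\,U\lesssim\frac{2210}{1919}\,\Delta+\frac5{12}\cdot\frac{1981}{1919}\,\eta^2T\le1.1517\,\Delta+0.4302\,\eta^2T .$$

The steps before $k_1$ lie in the first stage. By (13), they contribute $O(\sqrt T/\log T)$ to $TX_T$. Therefore

$$X_T\le\Big(\frac{1.1517}{1.65}+0.4302\cdot1.65+o(1)\Big)\sqrt{\frac\Delta T}=\big(1.40783+o(1)\big)\sqrt{\frac\Delta T}.\qquad∎$$

## E SPA reference proof

**Proof of Theorem 6.** Here $\eta=\mathcal E=\sqrt{2\Delta/T}$ and $\eta/c\to0$. As in Lemma 3 of Defazio (2020), smoothness at $z_k$ gives, conditionally on the past,

$$\mathbb Ef(z_{k+1})\le f(z_k)-\frac\eta2\big(\|\nabla f(x_k)\|^2+\|\nabla f(z_k)\|^2\big)+\frac\eta2\|z_k-x_k\|^2+\frac{\eta^2}2\big(\|\nabla f(x_k)\|^2+1\big).$$

Moreover, $z_k-x_k=-\eta\sum_{j<k}(1-c)^{k-j}\hat g_j$. Apply Young's convolution inequality to the gradients and orthogonality to the noise terms:

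$$Y:=\frac1T\sum_{k<T}\mathbb E\|z_k-x_k\|^2\le\frac{2\eta^2}{c^2}X_T+\frac{2\eta^2}c=o(1)\,X_T+o(\eta).$$

Telescoping gives

$$\frac{X_T+Z_T}2\le\frac\Delta{\eta T}+\frac\eta2+\frac Y2+\frac\eta2X_T=\mathcal E+o(1)\,X_T+o(\mathcal E).$$

Hence $(X_T+Z_T)/2\le(1+o(1))\mathcal E$ and $Y=o(\mathcal E)$. Smoothness also gives $|\sqrt{X_T}-\sqrt{Z_T}|\le\sqrt Y$, so the same bound holds for $X_T$. ∎
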